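# Anticipated Bid Correction in a Network-Constrained Demand Response Game: Median Prices in Large Radial Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand response market of Chen, Shomalzadeh, Scherpen and Monshizadeh, the system operator replaces infeasible bids by the nearest feasible ones, and all consumers are paid one price. That market has been analyzed through its variational Generalized Nash Equilibrium (v-GNE), whose price is the mean of the nodal prices. This paper asks what happens when consumers anticipate the correction. We confine offers to an interval and assume that individual capacities do not bind. On radial networks with line limits and at least two consumers per area, we bound the price of every pure equilibrium from both sides by generalized medians of the nodal prices. The bounds extend to mixed equilibria in large markets. Suppose such a market is replicated, its costs are strictly convex, and its optimum uses every consumer. Then, under wide symmetric offer limits, the price of every equilibrium converges to the median nodal price whenever that median is unique. Asymmetric limits select other quantiles. With linear costs, every equilibrium can be arbitrarily inefficient while the v-GNE is exactly optimal. Finally, for general convex network constraints and quadratic costs of common curvature, the v-GNE solves a least-squares problem, whereas equilibria with few idle consumers and many consumers per area approximately solve a regularized quantile regression.

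## Nomenclature

| Symbol | Meaning |
|---|---|
| DSO | Distribution System Operator |
| $N,\ B$ | numbers of consumers and areas |
| $x_{\rm tot},\ \alpha$ | required load adjustment, slope of the supply functions |
| $\Theta$ | set of allocations accepted by the DSO |
| $\beta_n,\ s_n$ | bid and offer of consumer $n$ |
| $\underline s,\ \overline s,\ W$ | offer floor, offer cap, and their difference |
| $x^*,\ \lambda^*,\ p$ | allocation, price and nodal prices at the v-GNE |
| $\bar\lambda,\ \nu$ | mean and standard deviation of an equilibrium price |

## I. Introduction

A market that buys flexibility from consumers must deal with bids that the distribution network cannot carry. Chen, Shomalzadeh, Scherpen and Monshizadeh [1] let the DSO project such bids onto the feasible set, after which a uniform price is computed. They treat feasibility as a constraint on each consumer's strategy, and they bound the efficiency loss of the resulting v-GNE. The projection, however, assigns an outcome to every bid vector. A consumer can submit an infeasible bid on purpose and let the DSO repair it. Which price does the market produce when consumers take this into account?

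Anticipation of the operator has mostly been studied under nodal pricing, where pure equilibria need not exist [2]. Lin and Bitar [3] obtain efficiency bounds by letting the operator move simultaneously with the bidders, since the sequential game appeared intractable. The closest market model is that of Y. Chen et al. [4]. It uses the same bids and the same kind of projection, but it pays nodal prices and regulates them to obtain a unique equilibrium. Holmberg and Lazarczyk [5] show that nodal pricing, zonal pricing with counter-trading and discriminatory pricing all dispatch efficiently in large games. These works do not cover the settlement of [1], in which a correction changes the quantities and leaves the common price untouched.

Our answer has its roots in other fields. Buyers inflate their orders when a supplier rations them [6]. When voters with bounded reports decide by averaging, the pure equilibrium outcome is a generalized median in the sense of Moulin [7], as Renault and Trannoy [8] proved. Hossain and Shah [9] extend this to regression, where the equilibrium outcome of least squares is that of a strategyproof rule. The median formula below is the one in [8]. In [8] and [9], however, each agent has an ideal outcome. Here every supplier prefers a higher price, the role of the ideal points is played by network multipliers, and profits need not be concave, so mixed equilibria must be considered.

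We study the ordinary Nash game defined by the correction and pricing rules of [1]. We add a floor and a cap on offers and assume that individual capacities do not bind. The contributions are the following.

- *Equilibrium price:* On radial networks with line limits and at least two consumers per area, we place the price between two generalized medians of the nodal prices, with explicit errors. This covers all pure equilibria, and all mixed ones in large markets. In replicated markets with strictly convex costs, an optimum that uses everyone and wide limits, the price converges to a quantile of the nodal prices, provided that quantile is unique. Its level is set by the ratio of the floor to the cap.
- *Efficiency loss:* For any negative floor and positive cap, there are two-bus markets whose v-GNE is socially optimal while every equilibrium costs an arbitrarily large multiple of the optimum.
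- *General network constraints:* For any convex network model, voltage limits included, and quadratic costs of common curvature, we bound the distance of every equilibrium from the solution of a regularized quantile regression. The bound is small when areas and idle consumers are few relative to $N$.

Section II recalls the market and the network. Section III defines the game and studies its price and efficiency. Section IV treats general networks, Section V solves an example exactly, and Section VI concludes.

*Notation and preliminaries:* We write $\mathbf 1$ for the all-ones vector, $e_n$ for a unit vector, and $t_\pm=\max\{\pm t,0\}$. For vectors $a$ and $b$ with $N$ and $N+1$ entries, $\operatorname{med}(a,b)$ is the middle one of their $2N+1$ entries. The projection $P$ onto a closed convex set satisfies
$$\|Py-Py'\|^2\le (y-y')^\top(Py-Py'),\tag{1}$$
and it is piecewise affine if the set is a polytope [10, Ch. 4]. Harris' inequality states that $\mathbb E[fg]\ge \mathbb E f\,\mathbb E g$ for bounded, coordinatewise nondecreasing functions $f,g$ of independent real random variables [11].

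## II. System model

### A. Market model

A utility company buys $x_{\rm tot}>0$ units of flexibility from $N\ge2$ consumers. As in [1], bids $\beta\in\mathbb R^N$ determine the price and the allocation by
$$\lambda=\frac{x_{\rm tot}-\mathbf 1^\top\beta}{\alpha N},\qquad x=\beta+\alpha\lambda\mathbf 1,\tag{2}$$
where $\alpha>0$. Consumer $n$ earns $\lambda x_n-C_n(x_n)$. It is *dispatched* if $x_n>0$ and *idle* if $x_n=0$.

**Assumption 1.** Each $C_n$ is convex and twice continuously differentiable on $[0,\infty)$. Each consumer's private capacity is at least $x_{\rm tot}$.

This assumption holds throughout. Its second part corresponds to Scenario 1 of [1, Sec. V-A].

### B. Physical network model

The DSO accepts the allocations in a nonempty closed convex set
$$\Theta\subseteq\{x\ge0:\mathbf 1^\top x=x_{\rm tot}\}.$$
The consumers are partitioned into $B$ *areas*, such that the feasibility of $x\ge0$ depends only on the total of each area. For the power flow models in [1], the consumers at one bus form an area. Buses can be merged when no constraint distinguishes them.

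The price results use a more specific model.

**Assumption 2.** The network is a tree and
$$\Theta=\Big\{x\ge0:\ \mathbf 1^\top x=x_{\rm tot},\ \ \underline z_\ell\le \sum_{n\in\mathcal N_\ell}x_n\le\overline z_\ell\ \text{ for all lines }\ell\Big\},\tag{3}$$
where $\mathcal N_\ell$ is the set of consumers downstream of $\ell$. Each consumer is dispatched at some point of $\Theta$, and each area has at least two consumers.

The lossless model of [1] takes the form (3) on a radial feeder when the reactive injections are fixed and the voltage and angle limits are redundant. We denote by $\zeta$ the smallest positive coordinate of any vertex of (3).

## III. Game formulation and analysis

### A. Game formulation

We first recall the benchmark. Put
$$\sigma=\frac1{\alpha(N-1)},\qquad D_n(y)=C_n(y)+\frac\sigma2y^2 .$$
The feasible bids form the set $\Psi=\Theta+\mathbb R\mathbf 1$. The pseudo-gradient of the game in [1] has entries $\frac{N-1}{N}(D_n'(x_n)-\lambda)$. Its variational inequality on $\Psi$ splits into a condition along $\Theta$ and a condition along $\mathbf 1$. As in [1, Lemma 2] and its proof, the v-GNE outcome is therefore
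$$x^*=\operatorname*{argmin}_{x\in\Theta}\sum_nD_n(x_n),\qquad \lambda^*=\frac1N\sum_np_n,\qquad p_n:=D_n'(x_n^*).\tag{4}$$
This holds for every $\alpha>0$. The allocation $x^*$ minimizes $p^\top y$ over $y\in\Theta$, and we call the $p_n$ *nodal prices*. Their mean and median count one entry per consumer.

Now allow infeasible bids. The DSO projects them onto $\Psi$ [1, Sec. IV]. This preserves $\mathbf 1^\top\beta$, and hence the price, and it changes the allocation to $\operatorname{proj}_\Theta(\beta)$. We describe a bid by its *offer* $s_n=-\beta_n/\alpha$, the price at which the supply function starts. The outcome is
$$x(s)=\operatorname{proj}_\Theta(-\alpha s),\qquad \lambda(s)=\frac{\mathbf 1^\top s}N+\frac{x_{\rm tot}}{\alpha N}.\tag{5}$$
Let $\pi(s)=s+x(s)/\alpha$. Then
$$x(s)\ \text{minimizes}\ \pi(s)^\top y\ \text{over}\ y\in\Theta,\qquad \lambda(s)=\frac1N\sum_n\pi_n(s).\tag{6}$$

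In the *correction game*, consumer $n$ chooses $s_n\in S=[\underline s,\overline s]$ and earns
$$u_n(s)=\lambda(s)x_n(s)-C_n(x_n(s)).$$
We put $W=\overline s-\underline s>0$. An *equilibrium* means a Nash equilibrium in pure or mixed strategies. One always exists, since the strategy sets are compact and the profits are continuous [12].

**Remark 1.** The same game describes the deceptive behavior examined numerically in [1, Sec. V-B]. Suppose the consumers report costs $\frac12\hat ay^2+s_ny$, with a fixed common $\hat a\ge0$ and $s_n\in S$, and the market clears at the v-GNE of the reports. By (4), the outcome is (5) with $\alpha$ replaced by $1/(\hat a+\sigma)$.

The response of a consumer's allocation to a change $\delta\ne0$ in its own offer is measured by
$$d=\frac{x_n(s)-x_n(s+\delta e_n)}{\alpha\delta}.$$

**Lemma 1.** The following hold for every $s\in\mathbb R^N$.

i) If $m$ and $n$ share an area and $x_n(s)>0$, then $\pi_m(s)\ge\pi_n(s)$. In particular, within an area, $s_m\le s_n$ implies $x_m(s)\ge x_n(s)$.

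ii) We have $0\le d\le1-1/N$. If $n$ is one of $k$ dispatched consumers in its area, then $d\ge1-1/k$ for all small $|\delta|$.

The lemmas are proved in the Appendix. By (5) and Lemma 1,
$$\frac{u_n(s+\delta e_n)-u_n(s)}{\alpha\delta}=\frac{x_n}{\alpha N}+d\,\big(C_n'(x_n)-\lambda\big)+O(|\delta|),\tag{7}$$
where $x_n$ and $\lambda$ are evaluated at $s$ and the error is uniform in $s$.

**Proposition 1.** Suppose that the v-GNE dispatches every consumer and that the nodal prices are not all equal. Then no profile with outcome $(x^*,\lambda^*)$ and all offers below $\overline s$ is an equilibrium.

*Proof.* By (4), some $n$ has $p_n>\lambda^*$. The main term of (7) is affine in $d$. It is positive at $d=0$, and at $d=1-1/N$ it equals $(1-1/N)(p_n-\lambda^*)>0$. Hence a small increase of $s_n$ is profitable. ∎

### B. Price analysis

We next determine the price that replaces $\lambda^*$. Item i of the following lemma is the standard exchange property of base polyhedra [13]. The other items are consequences of it.

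**Lemma 2.** Let Assumption 2 hold.

i) If $x,y\in\Theta$ and $x_n>y_n$, there is an $m$ with $x_m<y_m$ such that $x-t(e_n-e_m)$ and $y+t(e_n-e_m)$ lie in $\Theta$ for small $t>0$. If $x$ minimizes $a^\top(\cdot)$ over $\Theta$, then $a_m\ge a_n$. If $y$ minimizes $b^\top(\cdot)$ over $\Theta$, then $b_m\le b_n$.

ii) The allocation $x_n(s)$ is nondecreasing in the other consumers' offers.

iii) A consumer with the lowest offer is dispatched.

iv) The limits $d^\pm$ of $d$ as $\delta\to0^\pm$ exist, and each is either $0$ or at least $1/2$. If $d^+=0$ and $x_n(s)>0$, then $x_n(s)\ge\zeta$.

Fix an equilibrium. Let $\bar\lambda$ and $\nu$ be the mean and the standard deviation of its price. The offers are independent, so
$$\nu\le \frac{W}{2\sqrt N}.\tag{8}$$
Let $l_n$ and $h_n$ be the lowest and highest offers in the support of consumer $n$'s strategy. We handle mixed strategies through the two deterministic profiles $l$ and $h$. Each satisfies one side of an approximate first-order condition.

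**Lemma 3.** Let Assumption 2 hold.

i) If $\alpha N\nu<2\zeta$, $l_n<\overline s$ and $x_n(l)>0$, then $\bar\lambda\ge D_n'(x_n(l))-\nu$.

ii) If $h_n>\underline s$, $x_n(h)\le y$, and $m\ne n$ lies in the area of $n$, then
$$\bar\lambda\le\max\{C_n'(y),C_m'(y)\}+\frac{2y}{\alpha N}+\frac WN+\nu .$$

Let $\tau$ be the uniform grid on $S$, with entries $\tau_j=\underline s+jW/N$ for $j=0,\dots,N$. Put $p_n^0=p_n$ if $x_n^*>0$ and $p_n^0=-\infty$ otherwise. Define
$$\omega=\frac{\max_nx_n^*}{\alpha},\qquad \eta=\max_n\min_{m}\big(C_m'(x_n^*)-C_n'(x_n^*)\big)_+,\qquad \rho=\eta+\frac{W+\omega}N,$$
where $m$ ranges over the other consumers in the area of $n$. Thus $\eta$ is the largest cost advantage of a consumer over its best local rival. It vanishes if every consumer has a local rival with the same cost function. The following is our main result.

**Proposition 2.** Let Assumption 2 hold. Every equilibrium with $\alpha N\nu<2\zeta$ satisfies
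$$\operatorname{med}(p^0,\tau)-\nu\ \le\ \bar\lambda\ \le\ \operatorname{med}(p,\tau+2\omega\mathbf 1)+\rho+\nu.\tag{9}$$
This covers every pure equilibrium, and every mixed equilibrium if $\alpha W\sqrt N<4\zeta$.

*Proof.* The last sentence follows from $\nu=0$ and from (8), respectively.

For the lower bound, let $\mathcal H=\{n:p_n^0>\bar\lambda+\nu\}$. We claim that
$$\pi_n(l)\ge\overline s\qquad\text{for all }n\in\mathcal H.\tag{10}$$
Given $n\in\mathcal H$, there is an $m$ with
$$x_m(l)\ge x_m^*,\qquad x_m(l)>0,\qquad p_m\ge p_n,\qquad \pi_m(l)\le\pi_n(l).$$
Indeed, take $m=n$ if $x_n(l)\ge x_n^*$, and otherwise apply Lemma 2-i to $x^*$ and $x(l)$. Then $D_m'(x_m(l))\ge p_m>\bar\lambda+\nu$, so Lemma 3-i forces $l_m=\overline s$. Hence $\pi_n(l)\ge\pi_m(l)\ge\overline s$, which proves (10).

Every other consumer has $\pi_n(l)\ge\underline s$. By (6),
$$\bar\lambda\ge\lambda(l)\ge\tau_{|\mathcal H|}.$$
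Thus $|\mathcal H|$ entries of $p^0$ and at most $N-|\mathcal H|$ entries of $\tau$ exceed $\bar\lambda+\nu$. These are at most $N$ of the $2N+1$ entries, which gives the lower bound.

For the upper bound, let $\mathcal L=\{n:p_n<\bar\lambda-\rho-\nu\}$. We claim that
$$h_n\le\underline s+\omega\qquad\text{for all }n\in\mathcal L.\tag{11}$$
Given $n\in\mathcal L$, there is an $m$ with
$$x_m(h)\le x_m^*,\qquad p_m\le p_n,\qquad\pi_m(h)\ge\pi_n(h).$$
Take $m=n$ if $x_n(h)\le x_n^*$, and otherwise apply Lemma 2-i to $x(h)$ and $x^*$. Suppose $h_m>\underline s$. Lemma 3-ii, applied to $m$ and its best local rival with $y=x_m^*$, gives
$$\bar\lambda\le C_m'(x_m^*)+\eta+\frac{2x_m^*}{\alpha N}+\frac WN+\nu\le p_m+\rho+\nu,$$
where we used $\sigma\ge1/(\alpha N)$. This contradicts $p_m\le p_n$ and $n\in\mathcal L$. Therefore $h_m=\underline s$, and $h_n\le\pi_n(h)\le\pi_m(h)\le\underline s+\omega$. This proves (11).

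Since $x_{\rm tot}/(\alpha N)\le\omega$, equations (5) and (11) give
$$\bar\lambda\le\lambda(h)\le\tau_{N-|\mathcal L|}+2\omega .$$
Thus $|\mathcal L|$ entries of $p$ and at most $N-|\mathcal L|$ entries of $\tau+2\omega\mathbf 1$ lie below $\bar\lambda-\rho-\nu$. The upper bound follows. ∎

**Remark 2.** Claims (10) and (11) explain the median. Consumers whose nodal price is below the market price compete for scarce line capacity, which drives their offers toward the floor. Consumers whose nodal price is above it try to pass unprofitable supply to each other, which drives their offers toward the cap. The average offer then records only how many consumers are on each side.

The *$r$-fold replica* of a market has $r$ copies of each consumer at the same bus and in the same area. The requirement $x_{\rm tot}$ and the bounds in (3) are multiplied by $r$, and $\alpha$ is unchanged.

**Proposition 3.** Consider a market of the form (3) with strictly convex costs, whose social optimum $\bar x$ dispatches every consumer. Let $\bar p_n=C_n'(\bar x_n)$. Let $\theta\in(0,1)$ and $q$ satisfy $\phi_><\theta<\phi_\ge$, where $\phi_>$ and $\phi_\ge$ are the fractions of consumers with $\bar p_n>q$ and $\bar p_n\ge q$. Take
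$$S=[-\theta W,\ (1-\theta)W].$$
There is a $W_0$ such that, for each $W\ge W_0$, the $r$-fold replicas satisfy
$$\sup_{\text{equilibria}}\mathbb E(\lambda-q)^2\longrightarrow0\qquad(r\to\infty).$$
In contrast, their v-GNE prices converge to the mean of $\bar p$.

*Proof.* Assumption 2 holds for $r\ge2$, with $\eta=0$. By uniqueness in (4), the v-GNE of a replica treats copies equally. It therefore solves (4) over the original set $\Theta$, with $\sigma\to0$. Compactness and strict convexity give $x^*\to\bar x$ and $p\to\bar p$, which proves the last assertion. Also $\omega\le\omega_0$ for a constant $\omega_0$.

A vertex of the replicated polytope dispatches at most one copy of each consumer. Otherwise supply could be shifted both ways between two copies. The vertex thus lies in a face that is a copy of $r\Theta$, so $\zeta$ grows at least linearly in $r$. Hence (9) applies to all equilibria for large $r$, with $p^0=p$, $\rho\to0$ and $\nu\le W/(2\sqrt N)\to0$.

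Here $\tau_j=(j/N-\theta)W$. Choose $W_0>0$ such that
$$(\phi_>-\theta)W_0+2\omega_0\le q\le(\phi_\ge-\theta)W_0 .$$
Listing $\bar p$ once per copy, at least $N+1$ entries of $(\bar p,\tau)$ are at least $q$. Likewise, at least $N+1$ entries of $(\bar p,\tau+2\omega\mathbf 1)$ are at most $q$. The median is $1$-Lipschitz in the maximum norm, so (9) gives $\bar\lambda\to q$ uniformly over equilibria. Finally, $\mathbb E(\lambda-q)^2=(\bar\lambda-q)^2+\nu^2$. ∎

For symmetric limits, $\theta=1/2$ and $q$ is the median nodal price. Any other nodal price can be selected through the ratio of the floor to the cap. Widening the limits does not weaken this dependence, and the proof also allows $W$ to grow as $o(\sqrt r)$.

**Remark 3.** Removing the limits does not restore the v-GNE, since the proof of Proposition 1 still applies. More is true under Assumption 2. Without limits, (7) and Lemma 1 show that a pure equilibrium dispatching everyone satisfies
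$$D_n'(x_n)\le\lambda\le D_n'(x_n)+x_n/(\alpha N)\qquad\text{for all }n.$$
By Lemma 2-i, some consumer with the largest nodal price has $x_n\ge x_n^*$, and some consumer with the smallest has $x_n\le x_n^*$. No such equilibrium exists, therefore, once $\max_np_n-\min_np_n>\omega/N$.

### C. Efficiency analysis

The efficiency bound of [1, Prop. 2] tends to one under replication. In the correction game, offers that collect at a limit no longer reveal costs, and even the best equilibrium has no such guarantee.

**Proposition 4.** Fix $\alpha>0$, $\underline s<0<\overline s$ and $R>1$. There is a two-bus market with linear costs such that, in all sufficiently large replicas:

i) the v-GNE is socially optimal and its offers lie in the interior of $S$;

ii) in every equilibrium, the total cost is almost surely at least $R$ times the optimum.

*Proof.* Let $c=\overline s/4$, $\varepsilon=1/(6R)$ and $0<z<\alpha|\underline s|$. Choose an integer $k\ge1$ with $\underline s+Wk/(k+2)\ge2c$. A remote bus can supply at most $z$ and has two consumers, with unit costs $\varepsilon c$ and $c$. The other bus has $k$ consumers with unit cost $2c$. Let $x_{\rm tot}=(1+\varepsilon)z$.

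In the $r$-fold replica, give $z$ to each consumer of unit cost $\varepsilon c$ and $\varepsilon z/k$ to each consumer of unit cost $2c$. This allocation is optimal and costs $3\varepsilon czr$. It also solves (4) once $\varepsilon c+\sigma z<c$. For large $r$ we have $0<\lambda^*<\overline s$, so the offers $\lambda^*-x_n^*/\alpha$ are interior. This proves i.

Now take any equilibrium. As in the previous proof, (9) applies for large $r$. Since $kr$ entries of $p^0$ are at least $2c$ and $\tau_{kr}\ge2c$, it gives $\bar\lambda\ge2c-\nu$.

Let $n$ be a remote consumer with the largest $h_n$. Lemma 1-i gives $x_n(h)\le z/2$. If $h_n>\underline s$, then Lemma 3-ii yields
$$\bar\lambda\le c+z/(\alpha N)+W/N+\nu,$$
which is impossible for large $r$ by (8). Hence all remote consumers offer $\underline s$ almost surely and receive equal allocations. The average unit cost at each bus is then at least $c/2$. The total cost is at least $czr/2$, which is $R$ times the optimum. ∎

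Linear costs have $\kappa$-Lipschitz derivatives for every $\kappa>0$. These markets therefore also meet the condition $\alpha<2/(\kappa(N-1))$ imposed in [1].

## IV. General network constraints

Voltage limits and meshes can destroy the exchange property. We now drop Assumption 2 and take $C_n(y)=\frac12ay^2+b_ny$ with a common $a\ge0$. Then $D_n'(y)=\gamma y+b_n$, where $\gamma=a+\sigma$. Comparing optimality conditions with (4) shows that the v-GNE outcome solves the least-squares problem
$$\min_{x\in\Theta,\ \lambda\in\mathbb R}\ \sum_n\big(D_n'(x_n)-\lambda\big)^2.\tag{12}$$

Let $\psi(t)=\max\{\underline s\,t,\overline s\,t\}$. When $\underline s<0<\overline s$, this is the loss function of quantile regression. Let $(\hat x,\hat\lambda)$ be the unique solution of
$$\min_{x\in\Theta,\ \lambda\in\mathbb R}\ \sum_n\psi\big(D_n'(x_n)-\lambda\big)+\frac\gamma{2\alpha}\|x\|^2+\frac N2\Big(\lambda-\frac{x_{\rm tot}}{\alpha N}\Big)^2.\tag{13}$$
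Let $N_0(s)$ be the number of idle consumers, and put
$$G=\max_{n}\max_{s\in S^N}|C_n'(x_n(s))-\lambda(s)|.$$

**Proposition 5.** For these costs and any $\Theta$ as in Section II-B, every equilibrium satisfies
$$\mathbb E\Big[(\lambda-\hat\lambda)^2+\frac\gamma{\alpha N}\|x-\hat x\|^2\Big]\le WG\,\frac{B+\mathbb EN_0}N.\tag{14}$$

The proof is in the Appendix.

**Remark 4.** By Lemma 1-i, allocations within an area differ by at most $\alpha W$. Hence $G$ stays bounded when consumers and network capacity are scaled up together at fixed $\alpha$ and $S$. The right side of (14) then vanishes along any sequence of equilibria whose expected idle fraction tends to zero. We do not prove that this fraction is small on general networks. For symmetric limits, $\psi(t)=W|t|/2$, while the quadratic terms in (13) do not depend on $W$. Wide limits thus replace the least squares of (12) by least absolute deviations.

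## V. Case study

We solve a small market exactly. Take $N=11$, $\alpha=25$, $x_{\rm tot}=120$ and $C_n(y)=0.002y^2+b_ny$. A cheap area has $b_n=0.35$ and lies behind a line that limits its supply to $30$. An expensive area has $b_n=0.45$. The costs lie in the ranges used in [1], and $\alpha$ meets the condition of [1].

| | Case 1 | Case 2 |
|---|---|---|
| Cheap / expensive consumers | 5 / 6 | 6 / 5 |
| Allocation per consumer | 6 / 15 | 5 / 18 |
| Nodal prices | 0.398 / 0.570 | 0.390 / 0.594 |
| v-GNE price (mean) | 0.492 | 0.483 |
| Median nodal price | 0.570 | 0.390 |
| Price in the equilibrium below | 0.575 | 0.392 |

Let $S=[-W/2,W/2]$ with any $W\ge4$. In Case 1, the cheap consumers offer $-W/2$ and the others offer $(2.5W+1.53)/6$. In Case 2, the expensive consumers offer $W/2$ and the others offer $-(2.5W+0.49)/6$. We check that these profiles are equilibria.

The line is saturated whenever at least four cheap consumers offer no more than every expensive one. Otherwise some expensive consumer would supply more than $15$. By (6), so would each of those four, which exceeds the limit. This covers all unilateral deviations in Case 1, and those of the cheap consumers in Case 2.

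With the line saturated, a deviator in an area with $k$ consumers and total $Y$ receives $Y/k-\alpha(1-1/k)\delta$, clipped to $[0,Y]$. Its profit is concave in $\delta$ on the unclipped range, and it gains nothing by going beyond that range. The first-order condition therefore suffices. For the six majority consumers it reads
$$\lambda=C_n'(x_n)+\frac{6x_n}{5\alpha N},$$
which the stated offers satisfy. For the cheap consumers in Case 1, the main term of (7) is negative, so the floor is optimal.

An expensive consumer in Case 2 can only lower its offer. This lowers a price that is already below its marginal cost and does not reduce its allocation, so it is unprofitable.

Replacing one expensive consumer by a cheap one thus lowers the v-GNE price by about 2% and the price in these equilibria by about 32%.

## VI. Conclusion

We have analyzed the market of [1] when consumers anticipate the DSO's correction and offers are bounded. In the large radial markets of Proposition 3, the price of every equilibrium approaches a quantile of the nodal prices chosen by the offer limits, while the v-GNE predicts their mean. The efficiency guarantee of the v-GNE does not carry over, even to the best equilibrium. It remains open to treat binding private capacities, to remove the idle term from (14), and to determine when pure equilibria exist.

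## Appendix

*Proof of Lemma 1.* i) A small transfer from $n$ to $m$ is feasible, so (6) gives $\pi_m\ge\pi_n$. That is, $x_m\ge x_n+\alpha(s_n-s_m)$. The second claim follows, and it is trivial if $x_n=0$.

ii) Let $\Delta=x(s+\delta e_n)-x(s)$, so that $\Delta_n=-\alpha\delta d$. By (1), $\|\Delta\|^2\le\alpha^2\delta^2d$. Since $\mathbf 1^\top\Delta=0$, we also have $\|\Delta\|^2\ge\frac N{N-1}\Delta_n^2$. Hence $0\le d\le1-1/N$.

For small $|\delta|$ the $k$ consumers remain dispatched. By i, they share one value of $\pi$ before the change and one after it. Each of them other than $n$ thus has $\Delta_m=\alpha\delta(1-d)$. Therefore $d^2+(k-1)(1-d)^2\le d$. Since $d<1$, this gives $d\ge1-1/k$. ∎

*Proof of Lemma 2.* i) Attach each consumer $j$ to its bus as a new leaf, and inject $x_j-y_j$ there. The injections sum to zero and define a unique flow on the tree. Start at leaf $n$ and follow edges in the direction of strictly positive flow. Flow is conserved at the buses and there are no cycles, so the walk ends at a leaf $m$ with $x_m<y_m$.

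Subtracting $t(e_n-e_m)$ from $x$ changes only $x_n$, $x_m$ and the line totals on this path. Each of these moves toward its value at $y$, so the result is feasible for small $t$. The argument for $y+t(e_n-e_m)$ is symmetric. The two inequalities follow from optimality.

ii) Let $s'\ge s$ with $s_n'=s_n$, and suppose that $x_n(s)>x_n(s')$. Item i gives an $m$ with $x_m(s)<x_m(s')$ and
$$\pi_m(s)\ge\pi_n(s)>\pi_n(s')\ge\pi_m(s')>\pi_m(s),$$
a contradiction.

iii) Suppose that $s_n$ is lowest and $x_n(s)=0$. Apply i to a point of $\Theta$ that dispatches $n$ and to $x(s)$. This gives an $m$ with $x_m(s)>0$ and $\pi_m(s)\le\pi_n(s)=s_n$. But $\pi_m(s)>s_m\ge s_n$.

iv) The projection is piecewise affine. For $\delta$ in a small open interval on one side of $0$, the point $x(s+\delta e_n)=x(s)+\delta v$ therefore lies in the relative interior of a single face $F$. Let $V$ be the direction space of $F$. Then $v\in V$, and $\pi(s+\delta e_n)\perp V$ by (6). Differentiating in $\delta$ gives $e_n+v/\alpha\perp V$. Hence $v=-\alpha\operatorname{proj}_Ve_n$ and $d=\|\operatorname{proj}_Ve_n\|^2$.

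If $d=0$, the $n$th coordinate is constant on $F$. Then $x_n(s)$ is a coordinate of a vertex, so it is zero or at least $\zeta$. If $d>0$, choose $x,y\in F$ with $x_n>y_n$. The two points provided by i have their midpoint in $F$, so both lie in $F$. Thus $e_n-e_m\in V$, which gives $d\ge1/2$. ∎

*Proof of Lemma 3.* The expected profit of a consumer $j$ is continuous in its own offer, so every point of its support is a best response. The quotients in (7) are bounded. By dominated convergence, the one-sided derivatives of the expected profit are $\alpha\,\mathbb ET^\pm$, where
$$T^\pm=\frac{x_j}{\alpha N}+d^\pm\big(C_j'(x_j)-\lambda\big)$$
and the expectation is over $s_{-j}$. Let $\xi=\frac1N\sum_{i\ne j}(s_i-\mathbb Es_i)$. Then
$$\lambda(t,s_{-j})=\bar\lambda+\frac{t-\mathbb Es_j}N+\xi,\qquad \mathbb E\xi_+=\mathbb E\xi_-=\tfrac12\mathbb E|\xi|\le\frac\nu2 .\tag{15}$$

i) Take $j=n$ and evaluate at $(l_n,s_{-n})$. Since $l_n<\overline s$, we have $\mathbb ET^+\le0$. Almost surely $\lambda\le\bar\lambda+\xi$, and $x_n\ge x_n(l)>0$ by Lemma 2-ii.

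Suppose that $g:=D_n'(x_n(l))-\bar\lambda>\nu$. If $d^+=0$, then $T^+\ge\zeta/(\alpha N)$ by Lemma 2-iv. Otherwise $1/2\le d^+\le1-1/N$, and
$$T^+\ge d^+\big(D_n'(x_n)-\lambda\big)\ge d^+(g-\xi)\ge g/2-\xi_+ .$$
Hence $\mathbb ET^+\ge\min\{g/2,\zeta/(\alpha N)\}-\nu/2>0$, a contradiction.

ii) Write $\{n,m\}=\{j,j'\}$ with $h_j\ge h_{j'}$. Then $h_j>\underline s$, and $x_j(h)\le x_n(h)\le y$ by Lemma 1-i. We distinguish two cases.

*Case $x_j(h)>0$.* Evaluate at $(h_j,s_{-j})$ with $s_{-j}\le h_{-j}$. Then $\mathbb ET^-\ge0$, $\lambda\ge\bar\lambda+\xi$ and $x_j\le y$. Consider the event
$$\mathcal E=\{s_{-j}:\ x_j(t,s_{-j})>0\text{ for all }t<h_j\}.$$
Its indicator is nondecreasing by Lemma 2-ii. It contains a neighborhood of the support point $h_{-j}$, so $\mathbb P(\mathcal E)>0$.

Outside $\mathcal E$ we have $x_j=d^-=0$, and so $T^-=0$. On $\mathcal E$ we have $d^-\ge1/2$. Indeed, if $x_j>0$, then $j'$ is dispatched too, because $s_{j'}\le h_j$, and Lemma 1-ii applies. If $x_j=0$, piecewise affinity gives $d^->0$, and Lemma 2-iv applies.

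Suppose that $g:=\bar\lambda-C_j'(y)-2y/(\alpha N)>\nu$. On $\mathcal E$,
$$T^-\le d^-\Big(\frac{2y}{\alpha N}+C_j'(y)-\lambda\Big)\le d^-(-g-\xi)\le-g/2+\xi_- .$$
The function $\xi_-$ is nonincreasing in $s_{-j}$. Harris' inequality and (15) therefore give $\mathbb ET^-\le\frac12(\nu-g)\,\mathbb P(\mathcal E)<0$, a contradiction. Thus $g\le\nu$, which implies the claim.

*Case $x_j(h)=0$.* By Lemma 2-ii, the offer $h_j$ leaves $j$ idle almost surely, so its equilibrium profit is $-C_j(0)$. By Lemma 2-iii and continuity, for each small $\varepsilon>0$ there is a $t\in S$ with $x_j(t,h_{-j})=\varepsilon$. At the offer $t$, we have $x_j\le\varepsilon$ almost surely and $\mathbb Ex_j>0$.

Both $x_j$ and $\lambda$ are nondecreasing in $s_{-j}$. Since $t$ is not a profitable deviation, convexity, Harris' inequality and (15) give
$$0\ge\mathbb E[\lambda x_j]-C_j'(\varepsilon)\,\mathbb Ex_j\ge\big(\bar\lambda-W/N-C_j'(\varepsilon)\big)\,\mathbb Ex_j .$$
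Letting $\varepsilon\to0$ yields $\bar\lambda\le C_j'(0)+W/N\le C_j'(y)+W/N$. ∎

*Proof of Proposition 5.* Put $f_n=D_n'(x_n(s))-\lambda(s)$ and $\hat f_n=D_n'(\hat x_n)-\hat\lambda$. The optimality conditions of (13) provide subgradients $\hat s_n\in\partial\psi(\hat f_n)\subseteq S$ such that
$$\hat x\ \text{minimizes}\ (\hat s+\hat x/\alpha)^\top y\ \text{over}\ \Theta,\qquad \mathbf 1^\top\hat s=N\hat\lambda-x_{\rm tot}/\alpha .$$
Hence $\hat x=x(\hat s)$ and $\hat\lambda=\lambda(\hat s)$. Moreover, $\hat s_n$ maximizes $t\hat f_n$ over $t\in S$, so
$$(\hat s-s)^\top\hat f\ge0\qquad\text{for all }s\in S^N.\tag{16}$$

Set $w_n=1/k$ if $n$ is one of exactly $k$ dispatched consumers in its area, and $w_n=1$ if $n$ is idle. Then $\sum_nw_n\le B+N_0$.

Let consumer $n$ replace its realized offer by $s_n+t(\hat s_n-s_n)$, with $0<t<1$. Write $d_0=1-1/N$. By (7), its gain divided by $\alpha t$ is
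$$(\hat s_n-s_n)\big[d_0f_n-(d_0-d)(C_n'(x_n)-\lambda)\big]+O(t).$$
For each $s$ and all small $t$, Lemma 1-ii gives $0\le d_0-d\le d_0w_n$. The expected gain is nonpositive, and the displayed quotient is uniformly bounded. Letting $t\to0$, Fatou's lemma yields
$$\mathbb E[(\hat s_n-s_n)f_n]\le WG\,\mathbb Ew_n.$$
Summing over $n$ and using (16), we obtain
$$\mathbb E\big[(\hat s-s)^\top(f-\hat f)\big]\le WG\,(B+\mathbb EN_0).$$
On the other hand, (5) and (1) give
$$(\hat s-s)^\top(f-\hat f)=\gamma(\hat s-s)^\top(x-\hat x)+N(\lambda-\hat\lambda)^2\ge\frac\gamma\alpha\|x-\hat x\|^2+N(\lambda-\hat\lambda)^2 .$$
Dividing by $N$ proves (14). ∎
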